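# On the Robustness of the Price of Anarchy in Scheduling Games with Arbitrary Local Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted congestion games, the worst-case price of anarchy is the same for pure Nash and for coarse correlated equilibria, and it can be determined by the primal-dual method. Bilò asked whether this method can be exported to other games, such as scheduling on unrelated machines, and how it compares with smoothness. We prove that both properties hold for *every* local rule by which a resource charges its users, provided that resources can be rescaled, and that the worst case already arises when each player picks one of at most two resources. Without rescaling, the pure price of anarchy of such games is still the value of a dual program, whose variables are monotone functions. As an application, we determine the price of anarchy of the coordination mechanism Rand of Cole et al. (STOC 2011), which was known to lie between $5/3$ and $32/15$. It is an explicit constant, approximately $2.0825$. We also show that Rand is the only unit-free, non-preemptive and non-idling policy that has a finite price of anarchy and guarantees pure equilibria for all strategy sets. Finally, we prove that smoothness matches the primal-dual method under a symmetry condition, and that otherwise it can lose an unbounded factor, even in ordinary weighted congestion games.

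## 1 Introduction

A bound on the price of anarchy is most useful when it is both *robust*, in that it holds for coarse correlated equilibria, and *tight*, in that pure Nash equilibria attain it. Roughgarden [18] and Bhawalkar, Gairing and Roughgarden [1] showed that smoothness provides such bounds in congestion games. Bilò [3] approached the same phenomenon through linear programming duality. His program is written on a representative model, which has one resource for each pair $(P,Q)$ of sets of players using it at the equilibrium and at the optimum. Primal solutions are bad instances and dual solutions are robust bounds, so no lower bound has to be designed by hand.

Two questions close [3]. Can the method be exported beyond congestion games, unrelated machine scheduling being the first candidate named there? And what is its relationship with smoothness?

In scheduling, the difficulty lies on the primal side. A player of the representative model uses exponentially many resources, so her equilibrium condition is a linear inequality in their coefficients. A job uses one machine, and it must be content with its completion time on that machine. Upper bounds for scheduling policies have been obtained by duality, but lower bounds have been built one policy at a time. For Rand, the best of the policies of Cole et al. [9], the two have not met.

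### 1.1 Our Contribution and Significance

We let a resource charge its users arbitrary positive costs, depending on the set of users. The social cost of a resource is an arbitrary set function as well. This covers scheduling policies, cost-sharing rules and non-monotone latencies. We prove four results.

1. **Robustness and tightness for all local rules** (Theorem 1). The pure price of anarchy of singleton games always equals the value of a dual program over monotone functions. If resources can be rescaled, these functions can be taken linear. Informally:

   > *for every rescalable family of resources, pure equilibria of games in which each player picks one of at most two resources are as inefficient as coarse correlated equilibria of games with arbitrary strategy sets, and the primal-dual method determines the common value.*

   Under a mild additional condition, which cannot be dropped, the same holds for approximate equilibria. For every scheduling policy that is independent of the units of time and weight, the exact price of anarchy becomes a question about one machine (Corollary 1).

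2. **The exact price of anarchy of Rand** (Theorem 2). With $h(\tau)=\sum_{n\in\mathbb Z}\operatorname{sech}(n\tau)$, it equals
$$\max_{\tau>0}\ \frac{1-e^{-\tau}}{4}\Big(h(\tau)+4+\sqrt{h(\tau)^2+8h(\tau)}\Big)\approx 2.0825$$
for pure, mixed, correlated and coarse correlated equilibria. This improves both the lower bound $5/3$ and the upper bound $32/15$. The upper bound rests on a new sharp inequality of Hilbert type.

3. **Uniqueness of Rand** (Theorem 3). Among the unit-free, non-preemptive and non-idling policies that guarantee pure equilibria for all strategy sets, only Rand has a finite price of anarchy. The constant above is therefore the optimal value of this design problem.

4. **Smoothness versus the primal-dual method.** The two give the same bound whenever an abelian group of symmetries acts transitively on the types of players (Theorem 1(c)). Without such a symmetry, smoothness can lose an unbounded factor, even for weighted congestion games with non-decreasing latencies and the sum of the players' costs as social function (Theorem 4).

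### 1.2 Related Work

The primal-dual method is due to Bilò [2], and we take from [3] the indexing of the primal program by pairs $(P,Q)$. Other duality frameworks were given by Nadav and Roughgarden [16], Kulkarni and Mirrokni [15] and Thang [19]. Gairing, Kollias and Kotsialou [11] prove tightness for general cost-sharing methods in weighted congestion games with unrestricted strategy sets. Chandan, Paccagnan and Marden [6] obtain exact programs when costs depend on the number of users. They also show that smoothness may fail to be tight when the social cost differs from the sum of the players' costs. In Theorem 4 the two are equal.

The closest predecessor of Theorem 1 is the work of Bilò and Vinci [4], which extends that of Caragiannis et al. [5]. Using explicit instances, they show that load balancing games are as inefficient as congestion games. In their setting all the users of a resource experience one latency, which depends on the load, and the class of latencies is closed under scaling (of the argument too, in the weighted case). Our theorem needs no common latency, no dependence on a load and no scaling of the argument. For identical resources and unweighted players, load-dependent multipliers related to our monotone certificates appear in [4, 5, 17].

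For weighted completion time on unrelated machines, Cole et al. [9] prove the bounds $4$, $(3+\sqrt5)/2$ and $32/15$ for Smith's rule, Proportional Sharing and Rand. The first two are matched by instances from [10] and [5]. For Rand they give the lower bound $5/3$. Kashaev [14] extends the three upper bounds to arbitrary strategy sets, and improves $32/15$ to $2$ when processing times are proportional to weights.

Our Lemma 5 belongs to the same family as the inequality of Chung, Hajela and Seymour [7] used in [9]. Its proof follows the linear programming approach to energy minimization of Cohn and Kumar [8] and uses the interpolation series surveyed by Vaaler [20]. Theorem 3 is in the spirit of the characterization of stable cost-sharing rules by Gopalakrishnan, Marden and Wierman [13] and of its use in [12]. Our proof of it is self-contained.

### 1.3 Paper Organization

Section 2 defines the model and Section 3 proves the main theorem. Section 4 treats scheduling, Section 5 compares the method with smoothness, and Section 6 lists open problems. The Appendix contains the proofs of Lemma 5 and Theorem 3.

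## 2 Definitions, Notation and Preliminaries

We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. Fix a set $\Theta$ of player *types*. A *resource* $e$ consists of:

- a finite set $V_e$ of *ports*, where port $v$ has a type $\theta(v)\in\Theta$;
- a cost $c_v(S)>0$ for all $v\in S\subseteq V_e$, paid by the user of $v$ when $S$ is the set of ports in use;
- two set functions $W$ and $W^*$ on $V_e$, which vanish on $\emptyset$ and are positive elsewhere.

Here $W$ is the social cost incurred under the rule of the resource, and $W^*$ is the social cost of the benchmark. No relation among $c$, $W$ and $W^*$ is assumed.

Let $\mathcal R$ be a possibly infinite family of resources, in which every type occurs. A *game over* $\mathcal R$ has finitely many typed players and finitely many copies of members of $\mathcal R$. On each resource a player holds at most one port, which must be of her type, and no port has two holders. Each strategy of a player is a non-empty set of resources on which she holds a port. In a profile $\sigma$, the cost $c_i(\sigma)$ of player $i$ is the sum of her costs on the resources she uses. The values $W(\sigma)$ and $W^*(\sigma)$ are sums over all resources. In a *singleton game*, every strategy consists of one resource.

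For example, weighted congestion games are obtained by taking weights as types and setting $c_v(S)=w_vf(w(S))$ and $W(S)=W^*(S)=w(S)f(w(S))$. Here $w(S)$ is the total weight of $S$ and $f$ is the latency function.

**Definition 1.** For $\epsilon\ge0$, a distribution over profiles is an *$\epsilon$-approximate coarse correlated equilibrium* if $\mathbb E[c_i(\sigma)]\le(1+\epsilon)\mathbb E[c_i(\sigma_{-i},x)]$ for every player $i$ and every strategy $x$ of $i$. If it is concentrated on one profile, it is an *$\epsilon$-approximate pure Nash equilibrium*.

Let ${\sf CCPoA}_\epsilon(\mathcal R)$ be the supremum of $\mathbb E[W(\sigma)]/W^*(o)$ over all games over $\mathcal R$, all their $\epsilon$-approximate coarse correlated equilibria and all their profiles $o$. Restricting to pure equilibria defines ${\sf PPoA}_\epsilon(\mathcal R)$. Restricting further to singleton games defines ${\sf SPoA}_\epsilon(\mathcal R)$. Clearly ${\sf SPoA}_\epsilon\le{\sf PPoA}_\epsilon\le{\sf CCPoA}_\epsilon$.

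We use two kinds of dual solutions. Let $D_\theta$ be the set of all the numbers $c_v(S)$ and $(1+\epsilon)c_v(S)$ occurring in $\mathcal R$ with $\theta(v)=\theta$.

**Definition 2.** A *monotone certificate* of value $\gamma$ is a collection of non-decreasing functions $\Psi_\theta:D_\theta\to\mathbb R$ such that, for all $e\in\mathcal R$ and $P,Q\subseteq V_e$,
$$W(P)+\sum_{v\in Q\setminus P}\Psi_{\theta(v)}\big((1+\epsilon)c_v(P+v)\big)-\sum_{v\in P\setminus Q}\Psi_{\theta(v)}\big(c_v(P)\big)\le\gamma W^*(Q).\tag{1}$$
A *linear certificate* of value $\gamma$ is a collection of multipliers $y_\theta\ge0$ such that, for all $e\in\mathcal R$ and $P,Q\subseteq V_e$,
$$W(P)+(1+\epsilon)\sum_{v\in Q}y_{\theta(v)}c_v(P+v)-\sum_{v\in P}y_{\theta(v)}c_v(P)\le\gamma W^*(Q).\tag{2}$$

Linear certificates are the dual solutions of the primal-dual method. Suppose that $\epsilon=0$, that $W(S)=\sum_{v\in S}c_v(S)$, and that all the multipliers equal $y$. Taking $Q=\emptyset$ shows that $y\ge1$. Then (2) is the smoothness inequality
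$$\sum_{v\in Q}c_v(P+v)\le\lambda W^*(Q)+\mu W(P),\tag{3}$$
with $y=1/(1-\mu)$ and $\gamma=\lambda/(1-\mu)$.

**Definition 3.** The family $\mathcal R$

- is *scalable* if it is closed under multiplying $c$, $W$ and $W^*$ by a common factor $t>0$;
- is *homogeneous* if some abelian group acts transitively on $\Theta$, and $\mathcal R$ is closed under relabeling the types of all the ports of a resource by a group element;
- *has twins* if, for all $e\in\mathcal R$ and $P,Q\subseteq V_e$, some resource of $\mathcal R$ has **disjoint** sets of ports $P',Q'$, with type-preserving bijections $v\mapsto v'$ from $P$ to $P'$ and $v\mapsto v''$ from $Q$ to $Q'$, such that
$$W(P')=W(P),\quad W^*(Q')=W^*(Q),\quad c_{v'}(P')=c_v(P),\quad c_{v''}(P'+v'')\ge c_v(P+v).$$

The last condition says that users can be duplicated, and that a user who joins her duplicate pays at least what the duplicate paid before. It holds, for instance, for non-decreasing latencies.

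## 3 The Main Result

**Theorem 1.** *Let $\mathcal R$ be any family of resources and let $\epsilon\ge0$. The minimum of an empty set is read as $\infty$.*

*(a) ${\sf SPoA}_\epsilon(\mathcal R)$ is the minimum value of a monotone certificate. It does not change if each player is allowed at most two strategies.*

*(b) Suppose that $\mathcal R$ is scalable, and that either $\epsilon=0$ or $\mathcal R$ has twins. Then*
$${\sf SPoA}_\epsilon(\mathcal R)={\sf PPoA}_\epsilon(\mathcal R)={\sf CCPoA}_\epsilon(\mathcal R),$$
*and this number is the minimum value of a linear certificate.*

*(c) If, in addition, $\mathcal R$ is homogeneous, the multipliers can be taken all equal.*

**Proof.** Let $\gamma^*$ be the $\epsilon$-approximate pure price of anarchy of the singleton games over $\mathcal R$ with at most two strategies per player. We proceed in four steps.

**Step 1)** Certificates give upper bounds.

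**Lemma 1 (Extension Lemma).** *A monotone certificate of value $\gamma$ implies ${\sf SPoA}_\epsilon(\mathcal R)\le\gamma$. A linear one implies ${\sf CCPoA}_\epsilon(\mathcal R)\le\gamma$.*

**Proof.** Fix profiles $\sigma$ and $o$. On each resource, let $P$ and $Q$ be the sets of ports in use in $\sigma$ and in $o$. Let $\theta_i$ be the type of player $i$. In a singleton game, summing (1) over the resources gives
$$W(\sigma)+\sum_{i:\sigma_i\ne o_i}\Big[\Psi_{\theta_i}\big((1+\epsilon)c_i(\sigma_{-i},o_i)\big)-\Psi_{\theta_i}\big(c_i(\sigma)\big)\Big]\le\gamma W^*(o).$$
At a pure equilibrium every bracket is non-negative. In an arbitrary game, summing (2) gives
$$W(\sigma)+\sum_iy_{\theta_i}\big[(1+\epsilon)c_i(\sigma_{-i},o_i)-c_i(\sigma)\big]\le\gamma W^*(o).$$
At a coarse correlated equilibrium every bracket has non-negative expectation. $\square$

If $\gamma^*=\infty$, no certificate exists by Lemma 1, and the theorem holds. Assume from now on that $\gamma^*<\infty$.

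**Step 2)** A primal program whose solutions are singleton games.

**Lemma 2.** *Every finite subfamily of $\mathcal R$ has a monotone certificate of value $\gamma^*$.*

**Proof.** In this proof the types and the sets $D_\theta$ are those of the subfamily, so they are finite. A *configuration* is a triple $g=(e,P_g,Q_g)$ with $P_g,Q_g\subseteq V_e$. A port $v\in P_g\setminus Q_g$ is *outgoing* and has value $c_v(P_g)$. A port $v\in Q_g\setminus P_g$ is *incoming* and has value $(1+\epsilon)c_v(P_g+v)$. Let ${\rm out}_g(\theta,x)$ and ${\rm in}_g(\theta,x)$ count the outgoing and the incoming ports of type $\theta$ and value at least $x$. Consider the program
$$\begin{aligned}
\text{maximize }\ &\sum_gm_gW(P_g)\\
\text{subject to }\ &\sum_gm_g\big({\rm out}_g(\theta,x)-{\rm in}_g(\theta,x)\big)\le0&&\forall\theta,\ \forall x\in D_\theta,\text{ with equality if }x=\min D_\theta,\\
&\sum_gm_gW^*(Q_g)\le1,\qquad m\ge0.
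\end{aligned}$$
Let $K$ be the cone defined by the first family of constraints together with $m\ge0$.

We turn an integer point $m\in K$ into a game. Create two layers, each containing $m_g$ copies of every configuration $g$. Fix a type. The outgoing ports of one layer and the incoming ports of the other are equal in number. Sort both lists by decreasing value. By the constraints, the $i$th outgoing value is at most the $i$th incoming value. Create a player who holds these two ports and may choose either resource. The two resources are distinct, as they lie in different layers. Do this for every type and in both directions. Finally, give every port in $P_g\cap Q_g$ to a new player who has only that resource as a strategy.

Let $\sigma$ be the profile in which the players with two strategies use their outgoing ports, and let $o$ be the one in which they use their incoming ports. A copy of $g$ carries $P_g$ in $\sigma$ and $Q_g$ in $o$. Hence $\sigma$ is an $\epsilon$-approximate pure Nash equilibrium, and
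$$\sum_gm_gW(P_g)\le\gamma^*\sum_gm_gW^*(Q_g).$$
If no player was created, both sides vanish. The cone $K$ is defined by integer coefficients, so it is generated by integer points. The inequality thus holds on all of $K$, and the program has value at most $\gamma^*$.

By strong duality there are numbers $z_{\theta,x}$, non-negative except possibly for $x=\min D_\theta$, such that for every $g$
$$\sum_{\theta,x}z_{\theta,x}\big({\rm out}_g(\theta,x)-{\rm in}_g(\theta,x)\big)+\gamma^*W^*(Q_g)\ge W(P_g).$$
This is (1) for $\Psi_\theta(x)=\sum_{x'\le x}z_{\theta,x'}$. $\square$

**Step 3)** Passage to the whole family.

**Lemma 3.** *$\mathcal R$ has a monotone certificate of value $\gamma^*$.*

**Proof.** Let $v\in S\subseteq V_e$ and $\theta=\theta(v)$. Applying (1) to the pairs $(S,S-v)$ and $(S-v,S)$ gives
$$W(S)-\gamma^*W^*(S-v)\le\Psi_\theta(c_v(S))\le\Psi_\theta((1+\epsilon)c_v(S))\le\gamma^*W^*(S)-W(S-v).\tag{4}$$
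So, for each pair $(\theta,x)$ with $x\in D_\theta$, we can fix one *witness* resource whose constraints confine $\Psi_\theta(x)$ to a compact interval. The product of these intervals is compact. Each instance of (1), and each monotonicity constraint, defines a closed subset of it.

Finitely many constraints involve finitely many resources and coordinates. They can be satisfied simultaneously, by Lemma 2 applied to these resources together with the witnesses of these coordinates. By compactness, all the constraints can be satisfied simultaneously. $\square$

Lemmas 1 and 3 prove (a).

**Step 4)** Linearization by averaging over scales.

**Lemma 4.** *Under the hypotheses of (b), $\mathcal R$ has a linear certificate of value $\gamma^*$.*

**Proof.** Take $\Psi$ from Lemma 3. For each type $\theta$, fix a port $v$ of that type and put $M_\theta=\gamma^*W^*(\{v\})/c_v(\{v\})$. By scalability $D_\theta=(0,\infty)$. Applying (4) with $S=\{v\}$ to all the rescalings of the resource of $v$ gives $0\le\Psi_\theta(x)\le M_\theta x$ for all $x>0$. For $L>1$ define
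$$y^L_\theta=\frac1{\ln L}\int_1^L\frac{\Psi_\theta(t)}{t}\,\frac{dt}t\in[0,M_\theta].$$
For every $x>0$, a change of variable gives
$$\left|\frac1{\ln L}\int_1^L\frac{\Psi_\theta(tx)}t\,\frac{dt}t-xy^L_\theta\right|\le\frac{2M_\theta\,x\,|\ln x|}{\ln L}.$$
Let $y$ be a cluster point of $y^L$, as $L\to\infty$, in the compact space $\prod_\theta[0,M_\theta]$. Write (1) for the resource $e$ scaled by $t$, divide by $t$, and average over $[1,L]$ with density $1/(t\ln L)$. In the limit we obtain
$$W(P)+(1+\epsilon)\sum_{v\in Q\setminus P}y_{\theta(v)}c_v(P+v)-\sum_{v\in P\setminus Q}y_{\theta(v)}c_v(P)\le\gamma^*W^*(Q).$$
If $\epsilon=0$, this is (2), because the terms of $P\cap Q$ cancel there. If $\mathcal R$ has twins, this inequality for $(P',Q')$ implies (2) for $(P,Q)$. $\square$

Lemmas 1 and 4 give ${\sf CCPoA}_\epsilon\le\gamma^*\le{\sf SPoA}_\epsilon$, and (b) follows.

For (c), the linear certificates of value $\gamma^*$ form a non-empty closed convex set. It is compact, since (2) with $P=\emptyset$ and $Q=\{v\}$ gives $y_\theta\le M_\theta$. The group permutes the coordinates, and so acts on this set by commuting continuous affine maps. By the Markov–Kakutani theorem, such maps have a common fixed point. By transitivity, its coordinates are all equal. This completes the proof of Theorem 1. $\square$

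**Remark.** Some extra hypothesis is needed when $\epsilon>0$, since the terms of $P\cap Q$ then do not cancel in (2). Take one type and all the rescalings of the following resource. It has $k$ ports, and $W=W^*=1$ on non-empty sets. Each user pays $k$ if all the ports are in use, and $1$ otherwise. The certificate $\Psi(x)=x$ gives ${\sf SPoA}_\epsilon\le1+(1+\epsilon)k$. Now let $k$ players share one such resource in all their strategies, and let each of them also choose between private resources of costs $\epsilon k$ and $\delta\to0$. The expensive choices form an $\epsilon$-approximate equilibrium, so ${\sf PPoA}_\epsilon\ge1+\epsilon k^2$.

## 4 The Exact Price of Anarchy of Scheduling Policies

On a given machine, job $j$ has a weight $w_j>0$, a processing time $p_j>0$ and a ratio $\rho_j=p_j/w_j$. A *policy* assigns an expected completion time $C_j(S)$ to each job $j$ of the set $S$ on the machine. It depends only on the pairs $(w_k,p_k)$, that is, it is anonymous and strongly local. It is *unit-free* if scaling all the weights changes nothing, while scaling all the processing times scales the completion times by the same factor.

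We set $c_j(S)=w_jC_j(S)$ and $W(S)=\sum_{j\in S}c_j(S)$. As in [9], the benchmark is the optimal schedule, which is given by Smith's rule:
$$W^*(S)=\sum_{j\in S}w_jp_j+\sum_{\{j,k\}\subseteq S,\ j\ne k}w_jw_k\min\{\rho_j,\rho_k\}.$$

In a *general scheduling game* [14], processing times depend arbitrarily on the machine, strategies are sets of machines, and costs add up over machines. The singleton case is that of *unrelated machines*. On *restricted related machines*, moreover, the processing time of a job on each machine available to it is its size divided by the speed of the machine.

**Corollary 1.** *For every unit-free policy, the following numbers are equal:*

1. *the pure price of anarchy on restricted related machines, with at most two machines available to each job;*
2. *the coarse correlated price of anarchy of general scheduling games;*
3. *the infimum of $\lambda/(1-\mu)$ over the pairs $(\lambda,\mu)$ with $\mu<1$ that satisfy (3) for all finite sets of jobs $P,Q$ on one machine.*

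**Proof.** Let the type of a job be its pair (weight, size). Let a resource be a machine with a speed and a finite list of jobs, which are its ports. Changing the speed shows that this family is scalable. The group $(0,\infty)^2$ acts transitively on the types by multiplication. Multiplying the weights by $a$, the sizes by $b$ and the speed by $ab$ leaves $c$, $W$ and $W^*$ unchanged, so the family is homogeneous. By Theorem 1, the third number is at most the first.

The first number is trivially at most the second. Finally, if all the types are merged into one, every general scheduling game is a game over the resulting family, and (3) gives a linear certificate for it. By Lemma 1, the second number is at most the third. $\square$

The policy Rand [9] processes the jobs in a random order, in which $k$ precedes $j$ with probability $\rho_j/(\rho_j+\rho_k)$. Thus
$$c_j(S)=w_jp_j+\sum_{k\in S-j}w_jw_k\frac{\rho_j\rho_k}{\rho_j+\rho_k}.$$
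For $\tau>0$ let
$$h(\tau)=\sum_{n\in\mathbb Z}\operatorname{sech}(n\tau),\qquad \ell(\tau)=\sum_{n\in\mathbb Z}e^{-|n|\tau}=\coth(\tau/2).$$
Let $x=x(\tau)>1$ be the positive root of $(x^2-x)h=2$, and put
$$\Gamma(\tau)=\frac{x^2h}{\ell+1}=\frac{1-e^{-\tau}}4\Big(h+4+\sqrt{h^2+8h}\Big).$$

**Theorem 2.** *The price of anarchy of Rand is $\max_{\tau>0}\Gamma(\tau)\approx2.0825$. This holds for pure, mixed, correlated and coarse correlated equilibria, on restricted related machines, on unrelated machines and in general scheduling games.*

We first change coordinates. Put $u_j=\sqrt{w_jp_j}$ and $s_j=\frac12\ln\rho_j$. Every pair $(u,s)\in(0,\infty)\times\mathbb R$ corresponds to a job. Define
$$H(P,Q)=\sum_{j\in P,\,k\in Q}u_ju_k\operatorname{sech}(s_j-s_k),\qquad E(Q)=\sum_{j,k\in Q}u_ju_ke^{-|s_j-s_k|},\qquad\eta(Q)=\sum_{j\in Q}u_j^2,$$
and write $H(P)=H(P,P)$. Direct substitution gives
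$$W(P)=\frac{H(P)+\eta(P)}2,\qquad W^*(Q)=\frac{E(Q)+\eta(Q)}2,\qquad\sum_{j\in Q}c_j(P+j)\le\frac{H(P,Q)}2+\eta(Q).\tag{5}$$
The last relation is an equality when $P$ and $Q$ are disjoint.

The next inequality is proved in Appendix A. It is asymptotically tight when the $u_j$ are equal and the $s_j$ form a long arithmetic progression of step $\tau$.

**Lemma 5.** *Let $\tau\in[1.3,1.5]$ and $A=h'(\tau)/\ell'(\tau)$. For every finite set of jobs $Q$,*
$$H(Q)-h(\tau)\,\eta(Q)\le A\big(E(Q)-\ell(\tau)\,\eta(Q)\big).$$

**Proof of Theorem 2.** By Corollary 1, it suffices to determine the best value of $\lambda/(1-\mu)$ in (3).

*Lower bound.* Fix $\tau>0$. Let $Q$ consist of $N$ jobs with $u=1$ and $s=\tau,2\tau,\dots,N\tau$. Let $P$ be disjoint from $Q$ and contain, for each of these values of $s$, $M$ jobs with $u=x/M$. Let $M\to\infty$ and then $N\to\infty$. By (5),
$$\frac{W(P)}N\to\frac{x^2h}2,\qquad\frac{W^*(Q)}N\to\frac{\ell+1}2,\qquad\frac1N\sum_{j\in Q}c_j(P+j)\to\frac{xh}2+1=\frac{x^2h}2.$$
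Hence (3) forces $\lambda/(1-\mu)\ge\Gamma(\tau)$.

*Upper bound.* To four decimal places, $\Gamma(1.3)=2.0815$, $\Gamma(1.4)=2.0825$ and $\Gamma(1.5)=2.0819$. So $\Gamma'(\tau)=0$ for some $\tau\in(1.3,1.5)$, which we now fix. Differentiating $(x^2-x)h=2$ shows that the derivative of $x^2h=xh+2$ with respect to $h$ is $x^2/(2x-1)$. The condition $\Gamma'(\tau)=0$ therefore reads
$$\frac{Ax^2}{2x-1}=\Gamma(\tau),\qquad\text{equivalently}\qquad A(\ell+1)=(2x-1)h.\tag{6}$$

The function $\operatorname{sech}$ has a positive Fourier transform, so it is positive definite. Hence $2H(P,Q)\le H(P)/x+xH(Q)$. By (5) and Lemma 5,
$$\sum_{j\in Q}c_j(P+j)\le\frac{W(P)}{2x}+\frac{xA}4E(Q)+\Big(1+\frac{x(h-A\ell)}4\Big)\eta(Q).$$
By (6), the coefficient of $\eta(Q)$ equals $1+xA/4-(x^2-x)h/2=xA/4$. Thus (3) holds with $\lambda=xA/2$ and $\mu=1/(2x)$, and (6) gives $\lambda/(1-\mu)=\Gamma(\tau)$. Together with the lower bound, this also shows that $\tau$ is a global maximizer of $\Gamma$. $\square$

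Numerically, $\tau\approx1.41$. In the extremal configurations, the jobs that share a machine at the optimum have ratios $\rho_j$ in geometric progression, with quotient $e^{2\tau}\approx17$.

Under Rand, any two jobs impose equal costs on each other. Its general scheduling games are therefore potential games and have pure Nash equilibria. The following converse is proved in Appendix B.

**Theorem 3.** *Consider a unit-free policy that processes the jobs in a possibly random order, without preemption or idle time. Suppose that its price of anarchy is finite and that all its general scheduling games have a pure Nash equilibrium. Then it yields the same expected completion times as Rand.*

## 5 The Primal-Dual Method versus Smoothness

Weighted congestion games form a homogeneous family when the class of latencies is closed under $f(x)\mapsto af(bx)$ for all $a,b>0$. In that case Theorem 1(c) recovers the tightness of smoothness [1]. The next theorem shows that closure under scaling of the argument cannot be dropped.

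Recall from [18] that a game is $(\lambda,\mu)$-smooth if $\sum_ic_i(\sigma_{-i},o_i)\le\lambda W(o)+\mu W(\sigma)$ for all profiles $\sigma,o$. Its *robust price of anarchy* is the infimum of $\lambda/(1-\mu)$ over such pairs with $\lambda>0$ and $\mu<1$.

**Theorem 4.** *For every $a\ge8$ there are two positive non-decreasing functions $f_1,f_2$ with the following property. The weighted congestion games with arbitrary weights, whose latencies are conic combinations of $f_1$ and $f_2$, have coarse correlated price of anarchy at most $2a^6$. One of them has four players, a pure Nash equilibrium, and robust price of anarchy at least $a^8/6$.*

**Proof.** Let $T=1+a^6/(a^2-1)$ and $L=a^{12}$. Let $f_1$ equal $1$ on $[0,1]$, $a^4$ on $(1,T]$ and $a^8$ on $(T,\infty)$. Let $f_2$ equal $1$ on $[0,L]$, $a^3$ on $[2L,a^3L/2]$ and $a^6$ on $[a^3L/2+L,\infty)$, with linear interpolation in between.

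*The primal-dual bound.* Call a player *light* if her weight is at most $a^6$, and *heavy* otherwise. Give the multiplier $a^2$ to light players and the multiplier $2$ to heavy ones. Write $x=w(P)$ and $x^*=w(Q)$. Inequality (2) is linear in the latency, and the latencies are non-decreasing. So it suffices to check, for $f\in\{f_1,f_2\}$, that
$$\sum_{v\in Q}y_vw_vf(x+w_v)\le2a^6x^*f(x^*)+f(x)\sum_{v\in P}(y_v-1)w_v.\tag{7}$$

Let $f=f_1$. If $x^*>1$ or $x\le T-1$, the term of $v$ on the left is at most $a^6w_vf(x^*)$. Otherwise the left side is at most $a^{10}$, and $f(x)\ge a^4$. The last sum in (7) is then at least $a^6$, because either $P$ contains a heavy player or the sum equals $(a^2-1)x$. So (7) holds.

Let $f=f_2$. The term of a heavy player is at most $2a^6w_vf(x^*)$. The slope of $f_2$ is at most $a^{-6}$, so the term of a light player is at most $2a^2w_vf(x)$. If $x\le a^3L/2$ or $x^*\ge2L$, this is at most $2a^5w_vf(x^*)$. Otherwise the light terms add up to at most $4a^2Lf(x)\le xf(x)$, which the last term of (7) covers. So (7) holds, and Lemma 1 gives the bound $2a^6$.

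*The smoothness bound.* Two players of weights $T$ and $1$ may use a resource with latency $f_1$. Two players of weights $a^3L/2$ and $L$ may use a resource with latency $f_2$. Each player may instead use a private resource, and the four private costs add up to $1/5$. The profile of private choices is an equilibrium.

Suppose that the game is $(\lambda,\mu)$-smooth, and put $y=1/(1-\mu)$ and $\gamma=\lambda y$. For either pair, let only its first player use a shared resource in $\sigma$, and only its second player in $o$. Denote their weights by $x$ and $x^*$. Smoothness gives
$$y\big(x^*f(x+x^*)-\tfrac15\big)-(y-1)xf(x)\le\gamma\big(x^*f(x^*)+\tfrac15\big)\le\tfrac65\gamma\,x^*f(x^*).$$
Since $a^4\le T\le a^4+a^2+3$, the first pair yields $\frac65\gamma\ge a^8-\frac32a^6y$. The second pair yields $\frac65\gamma\ge\frac38a^6y$. Adding four times the second inequality to the first gives $6\gamma\ge a^8$. $\square$

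## 6 Conclusions and Open Problems

The agreement between pure and coarse correlated equilibria does not depend on latency functions, nor on strategies that combine many resources. The freedom to rescale resources suffices, because it turns the monotone certificates that govern pure equilibria into linear ones. A further symmetry among the players turns linear certificates into smoothness proofs. Theorem 4 shows that this second step can be costly when the symmetry is missing.

Several problems remain open. Corollary 1 reduces the design of an optimal unit-free policy to a problem on one machine, but we have determined the optimum only under the requirements of Theorem 3. We do not know whether unit-freeness is needed for the optimality of Rand in that class. The approximate price of anarchy of Rand, for all $\epsilon$, calls for Lemma 5 on a larger range of $\tau$. Finally, our instances restrict the machines available to each job. They say nothing about symmetric environments, such as related machines without restrictions.

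## Appendix

## A Proof of Lemma 5

Put $q=e^{-\tau}<0.273$, $\kappa=\pi/\tau>2$ and $G(s)=Ae^{-|s|}-\operatorname{sech}s$. For $n\ne0$ let $a_n=G(n\tau)$ and $b_n=G'(n\tau)$. Let $a_0=G(0)-(A\ell-h)$ and $b_0=0$. The sequence $(a_n)$ is even and $(b_n)$ is odd. By the definitions of $a_0$ and $A$,
$$\sum_{n\in\mathbb Z}a_n=0,\qquad\sum_{n\in\mathbb Z}nb_n=A\ell'-h'=0.\tag{8}$$
Define the continuous even function
$$g(s)=\frac{\sin^2\kappa s}{\kappa^2}\sum_{n\in\mathbb Z}\Big(\frac{a_n}{(s-n\tau)^2}+\frac{b_n}{s-n\tau}\Big),$$
which satisfies $g(0)=a_0$. We show that $g$ is positive definite and that $g\le G$. Since the $u_j$ are positive, it follows that
$$AE(Q)-H(Q)=\sum_{j,k}u_ju_kG(s_j-s_k)\ge\sum_{j,k}u_ju_kg(s_j-s_k)+(G(0)-a_0)\eta(Q)\ge(A\ell-h)\eta(Q),$$
which is the lemma.

**Step 1)** Estimates on the coefficients.

For $s>0$ write $G(s)=r(s)-\beta e^{-s}$, where $\beta=2-A$ and $r(s)=2e^{-3s}/(1+e^{-2s})$. For $n\ge1$ put $r_n=r(n\tau)$ and $d_n=-r'(n\tau)=(2+\tanh n\tau)r_n$. Then $a_n=r_n-\beta q^n$ and $b_n=\beta q^n-d_n$. Let $T=\sum_{n\ge1}nd_n$ and $U=\sum_{n\ge1}n^2r_n$. By (8),
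$$\beta q=(1-q)^2T.\tag{9}$$
We have $r_n\le2q^{3n}$, $r_1\ge1.86q^3$ and $2.86r_n\le d_n\le3r_n$. Therefore
$$U\le r_1+0.18q^3\le1.1r_1,\qquad2.86r_1\le T\le\frac{6q^3}{(1-q^3)^2}.$$
By (9), $2q^2\le\beta\le6q^2/(1+q+q^2)^2<1/4$. Consequently,
$$A\ge7/4,\qquad U\le0.4\,T,\qquad a_n\le0\ \ (n\ge1),\qquad b_n\ge0\ \ (n\ge2).\tag{10}$$

**Step 2)** The function $g$ is positive definite.

Apply, with $z=s/\tau-n$, the identities
$$\frac{\sin^2\pi z}{\pi^2z^2}=\frac1{2\pi^2}\int_0^{2\pi}(2\pi-t)\cos(tz)\,dt,\qquad\frac{\sin^2\pi z}{\pi^2z}=\frac1{2\pi^2}\int_0^{2\pi}\sin(tz)\,dt.$$
Summing over $n$ and substituting $\varphi=2\pi-t$, we get
$$g(s)=\frac1{2\pi^2}\int_0^{2\pi}Z(\varphi)\cos\frac{(2\pi-\varphi)s}\tau\,d\varphi,\qquad Z(\varphi)=\varphi\sum_{n\in\mathbb Z}a_n\cos n\varphi+\tau\sum_{n\in\mathbb Z}b_n\sin n\varphi.$$
It suffices to show that $Z\ge0$ on $[0,2\pi]$. By (8),
$$\tfrac12Z(\varphi)=\varphi\sum_{n\ge1}(-a_n)(1-\cos n\varphi)-\tau\sum_{n\ge2}b_n(n\sin\varphi-\sin n\varphi).$$
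Since $|\sin n\varphi|\le n|\sin\varphi|$, the factor $n\sin\varphi-\sin n\varphi$ is non-negative on $[0,\pi]$ and non-positive on $[\pi,2\pi]$. So (10) gives $Z\ge0$ on $[\pi,2\pi]$.

For $\varphi\in(0,\pi]$, put $\zeta=1-\cos\varphi$ and $\Delta=1-2q\cos\varphi+q^2$. Summing geometric series gives
$$\sum_{n\ge1}q^n(1-\cos n\varphi)=\frac{q(1+q)\zeta}{(1-q)\Delta},\qquad\sum_{n\ge1}q^n(n\sin\varphi-\sin n\varphi)=\frac{2q^2\zeta\sin\varphi}{(1-q)^2\Delta}.$$
Using $b_n\le\beta q^n$, $1-\cos n\varphi\le n^2\zeta$ and (9), we obtain
$$\frac{Z(\varphi)}{2\varphi\zeta}\ge T\,\frac{\sinh\tau-\tau\frac{\sin\varphi}\varphi}{\cosh\tau-\cos\varphi}-U\ge T\,\frac{(\sinh\tau-\tau)+\tau\zeta/3}{(\cosh\tau-1)+\zeta}-U.$$
The second step uses $\sin\varphi/\varphi\le(2+\cos\varphi)/3$, which holds because $\varphi-3\sin\varphi/(2+\cos\varphi)$ is non-decreasing.

Now $\tau/3\ge0.4$. Also $\sinh\tau-\tau\ge0.4(\cosh\tau-1)$: this holds at $\tau=1.3$, and the difference of the two sides has derivative $\sinh\tau\,(\tanh(\tau/2)-0.4)>0$. So the last fraction is at least $0.4$, and $Z(\varphi)\ge0$ by (10).

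**Step 3)** The inequality $g\le G$.

By evenness and continuity, we may assume that $s>0$ and $s\notin\tau\mathbb Z$. Let $F(s)=s^2G(s)$. Multiply the $n$th term of the series defining $g$ by $s^2$. The result is
$$\frac{F(n\tau)}{(s-n\tau)^2}+\frac{F'(n\tau)}{s-n\tau}+a_n+(n\tau+s)b_n.$$
By (8) and the oddness of $(b_n)$, the last two terms sum to zero over $n$. Hence $G(s)-g(s)=\big(\frac{\sin\kappa s}{\kappa s}\big)^2R$, where
$$R=\frac{\kappa^2F(s)}{\sin^2\kappa s}-\sum_{n\ne0}\Big(\frac{F(n\tau)}{(s-n\tau)^2}+\frac{F'(n\tau)}{s-n\tau}\Big).$$

Consider the meromorphic functions $I_1(z)=e^{-z}J(z)$ and $I_2(z)=\operatorname{sech}(z)J(z)$, where
$$J(z)=\frac{\kappa^2z^2}{\sin^2\kappa z}\cdot\frac{2z}{z^2-s^2}.$$
Their poles in the half-plane $\operatorname{Re}z>0$ are $s$ and the points $n\tau$ with $n\ge1$. Let $R_i$ be the sum of the residues of $I_i$ at these poles. Computing the residues gives $R=AR_1-R_2$. On the imaginary axis,
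$$J(iy)=-2i\kappa^2\omega(y),\qquad\text{where}\quad\omega(y)=\frac{y^3}{(y^2+s^2)\sinh^2\kappa y}.$$

Integrate $I_1$ around the rectangle $0\le\operatorname{Re}z\le(N+\frac12)\tau$, $|\operatorname{Im}z|\le\pi N$. As $N\to\infty$, only the side on the imaginary axis contributes. Integrate $I_2$ around the rectangle $|\operatorname{Re}z|\le(N+\frac12)\tau$, $|\operatorname{Im}z|\le\pi N$. This integral tends to zero. The function $I_2$ is odd, so it has equal residues at opposite points, and its remaining poles are $\pm i\pi(m+\frac12)$ for $m\ge0$. We obtain
$$R_1=\frac{2\kappa^2}\pi\int_0^\infty\omega(y)\sin y\,dy,\qquad R_2=2\kappa^2\sum_{m\ge0}(-1)^m\omega\big(\pi(m+\tfrac12)\big).$$

For $y\ge\pi/2$ we have $(\ln\omega)'(y)\le3/y-2\kappa<-2$. In particular $\omega$ decreases there, so $R_2\le2\kappa^2\omega(\pi/2)$. The same bound gives
$$\int_{\pi/2}^{2\pi}\omega(y)\sin y\,dy\ge\omega(\pi)\int_{\pi/2}^{2\pi}e^{-2(y-\pi)}\sin y\,dy>0.$$
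Each later period of the sine contributes a non-negative amount to $R_1$, again because $\omega$ decreases.

For $y=\pi t/2$ with $0<t\le1$, we have
$$\omega(y)\ge\omega(\pi/2)\,t^3e^{\kappa\pi(1-t)},\qquad\kappa\pi>6.5,\qquad\sin y\ge t\Big(1+\frac{1-t}2\Big).$$
The last inequality follows from the concavity of $\sin(\pi t/2)/t$ on $[0,1]$. Therefore $R_1\ge\kappa^2\omega(\pi/2)\,\Lambda$, where
$$\Lambda=\int_0^1t^4\Big(1+\frac{1-t}2\Big)e^{6.5(1-t)}dt=\sum_{j\ge0}\frac{24\cdot6.5^j}{(j+5)!}\Big(1+\frac{j+1}{2(j+6)}\Big)>1.2.$$
The first seven terms of the series already exceed $1.2$. Since $A\ge7/4$, we conclude that
$$R\ge\kappa^2\omega(\pi/2)\,(1.2A-2)>0.\qquad\square$$

## B Proof of Theorem 3

Let $\pi_{kj}$ be the probability that $k$ precedes $j$ when the two are alone on a machine. If the machine also carries a set $B$ of other jobs, call
$$\big(C_j(B+j+k)-C_j(B+j),\ \ C_k(B+j+k)-C_k(B+k)\big)$$
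the *interaction vector* of $j$ and $k$. For $B=\emptyset$ it equals $(p_k\pi_{kj},\,p_j\pi_{jk})$, which is non-negative and non-zero.

**Step 1)** For fixed weights $(w_j,w_k)$, all the interaction vectors lie on one line through the origin.

Otherwise, some integer combination of two of them equals $(\alpha,\alpha')$ with $\alpha>0>\alpha'$. Give each of $j$ and $k$ two strategies, indexed by $x_j,x_k\in\{0,1\}$. For a vector with coefficient $m$, create $|m|$ copies of its machine, each with its own jobs $B$, which have no alternative. Job $j$ uses these copies when $x_j=1$. Job $k$ uses them when $x_k=1$ if $m>0$, and when $x_k=0$ if $m<0$.

Switching from $0$ to $1$ changes the total completion time of $j$ by $\alpha x_k$ plus a constant, and that of $k$ by $\alpha'x_j$ plus a constant. By adding private machines to the strategies, we can set these constants to $-\alpha/2$ and $-\alpha'/2$. The result is a game of matching pennies, which has no pure equilibrium. This contradicts the hypothesis.

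**Step 2)** For every $S$ and $j\in S$, we have $C_j(S)=p_j+\sum_{k\in S-j}p_k\pi_{kj}$.

We use induction on $|S|$. Let $\delta_j$ be the difference between the two sides. By the induction hypothesis, the interaction vector of $j$ and $k$ with $B=S-j-k$ is $(\delta_j,\delta_k)+(p_k\pi_{kj},p_j\pi_{jk})$. By Step 1, $(\delta_j,\delta_k)$ is a multiple of a non-negative vector. So no two of the numbers $\delta_j$ have opposite signs.

Every order without idle time satisfies $\sum_jp_jC_j=\sum_{j\le k}p_jp_k$. Hence $\sum_jp_j\delta_j=0$, and all the $\delta_j$ vanish.

**Step 3)** The odds of precedence are within a constant factor of those of Rand.

By Step 1 with $B=\emptyset$,
$$\frac{\pi_{kj}}{\pi_{jk}}=R(w_k,w_j)\,\frac{\rho_j}{\rho_k}$$
for some function $R$ with values in $[0,\infty]$ and $R(w,w')=1/R(w',w)$.

Suppose that $R(w,w')\ge M^2$ with $M\ge1$. Place on one machine jobs of weight $w$ and ratio $M$, of total weight $X$. Add jobs of weight $w'$ and ratio $1/M$, of total weight between $MX$ and $2MX$. In each mixed pair, the first kind of job has precedence with probability at least $1/2$. By Step 2, $W\ge M^2X^2/2$, whereas $W^*\le7MX^2$. Since the price of anarchy is finite, $R$ is bounded, and hence also bounded away from zero.

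**Step 4)** The function $R$ is identically $1$.

Take three jobs of weights $w_1,w_2,w_3$, with indices modulo $3$. For each $i$, jobs $i$ and $i+1$ share two identical machines, one red and one blue. Each job picks a color and uses its two machines of that color.

Let $(\xi_i,\xi_i')$ be the interaction vector of $i$ and $i+1$. Then $\prod_i\xi_i/\xi_i'=\prod_iR(w_{i+1},w_i)$. If this product exceeds $1$, we can rescale the processing times on the three pairs of machines so that $\xi_{i+1}>\xi_i'$ for all $i$. Each job then strictly prefers a color different from that of its successor. This is impossible on a cycle of length three, so there is no pure equilibrium. If the product is less than $1$, we reverse the cycle. So the product equals $1$, that is,
$$R(w,w')R(w',w'')=R(w,w'').$$

Since the policy is unit-free, $R(w,w')$ depends only on $w/w'$. It is thus a bounded multiplicative function on $(0,\infty)$, and so it equals $1$. Hence $\pi_{kj}=\rho_j/(\rho_j+\rho_k)$, and Step 2 completes the proof. $\square$
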